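\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{The smallest singular value of integer matrices with bounded Frobenius norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum of the smallest singular value over nonsingular $n\times n$ integer matrices with $\|A\|_F^2\leqslant qn$. The inequality of Yu and Gu gives a lower bound of order $q^{-n/2}$. We prove that, up to factors depending only on $q$, the minimum is $\varphi^{-(q-1)n/2}$ for $1\leqslant q\leqslant3$, where $\varphi$ is the golden ratio, and $\big((q+\sqrt{q^2-4})/2\big)^{-n/2}$ for every integer $q\geqslant3$. For every other $q>3$ the minimum is exponentially larger than the last expression. The proof rests on a sharpening of the Yu--Gu inequality for complex matrices with irreducible Gram matrix.
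\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A$ be a nonsingular complex matrix of order $n\geqslant2$, with singular values $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$, conjugate transpose $A^H$ and Frobenius norm $\|A\|_F=(\tr A^HA)^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\varphi=(1+\sqrt5)/2$.

The basic estimate of $\sigma_n$ by the determinant and the Frobenius norm is due to Yu and Gu \cite{yugu} (see also \cite{piazza}):
\begin{equation}\label{yg}
\sigma_n\geqslant l=|\det A|\left(\frac{n-1}{\|A\|_F^2}\right)^{(n-1)/2}.
\end{equation}
Zou \cite{zou} replaced $\|A\|_F^2$ by $\|A\|_F^2-l^2$, which gives a bound $l_0>l$. Lin and Xie \cite{linxie} passed to the fixed point $a$ of this substitution. Xu \cite{xu1} applied a shift to $A^HA$ and proved
\[
\sigma_n^2\geqslant l_1^2=l_0^2+|\det(l_0^2I-A^HA)|\left(\frac{n-1}{\|A\|_F^2-nl_0^2}\right)^{n-1},
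\]
together with a fixed point version $b$. In \cite{xu2} he gave an iteration that converges to $\sigma_n$.

For an integer matrix, (\ref{yg}) is an a priori bound, since $|\det A|\geqslant1$. For real $q\geqslant1$ put
\[
s_n(q)=\min\left\{\sigma_n(A):\ A\in\mathbb Z^{n\times n},\ \det A\neq0,\ \|A\|_F^2\leqslant qn\right\}.
\]
If the entries are $0,\pm1$, the constraint says that a row has on average at most $q$ nonzero entries. By (\ref{yg}), $s_n(q)$ is at least a constant times $q^{-n/2}$. The refinements $l_0,a,l_1,b$ can fail to gain more than a constant factor (Example \ref{ex1}). Nor can Hadamard's bound $|\det A|\leqslant q^{n/2}$ be lowered: for integer $q$ it is attained by direct sums of $4\times4$ integer matrices with orthogonal columns.

For dense $(0,1)$ and $\pm1$ matrices the corresponding extremal problem was posed by Graham and Sloane \cite{gs}, and Alon and V\~u \cite{av} showed that the determinant estimate gives the correct leading term of $\log\sigma_n$. For sparse $(0,1)$ matrices, Araujo, Balogh and Wang \cite{abw} proved $|\det A|\leqslant2^{k/3}$ when there are at most $n+k$ ones. That bound does not extend to signed entries.

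In this paper we show that for fixed $q>1$ the base $q$ in (\ref{yg}) is never the right one for integer matrices. It can be replaced by
\[
\beta(q)=
\begin{cases}
\varphi^{\,q-1},&1\leqslant q\leqslant3,\\[1mm]
\dfrac{q+\sqrt{q^2-4}}{2},&q\geqslant3,
\end{cases}
\]
which is smaller than $q$. Theorem \ref{thm2} gives, for every nonsingular integer matrix,
\[
\sigma_n\geqslant\frac1{\sqrt n}\,\beta\!\left(\frac{\|A\|_F^2}{n-1}\right)^{-(n-1)/2}.
\]
Our main result, Theorem \ref{thm3}, is that
\[
s_n(q)\asymp\beta(q)^{-n/2}\quad\text{if and only if}\quad q\in[1,3]\cup\{4,5,6,\dots\},
\]
where $\asymp$ means equality up to factors depending only on $q$. For non-integer $q>3$ we do not find the exact order, but we locate $s_n(q)^{1/n}$ within two percent for large $n$. The method also gives a bound for complex matrices with $A^HA$ irreducible (Theorem \ref{thm1}), and a form of Siegel's lemma that is optimal up to a constant for $N$ equations in $N+1$ unknowns when $q\geqslant3$ is an integer (Theorem \ref{thm4}).

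The idea is to apply the argument behind (\ref{yg}) after multiplying $A$ by a triangular matrix built along the graph of $A^HA$. Several earlier results are related to it. McKee and Yatsyna \cite{my} used connectedness of the graph to prove $\tr G\geqslant2n-1$ for irreducible positive definite integer matrices $G$. Siegel \cite{siegel} sharpened the arithmetic--geometric mean inequality for totally positive algebraic integers by means of the discriminant. Gaining a fixed amount at each vertex of a connected graph is familiar from lower bounds for cuts \cite{pt}. Finally, the step from $q$ to $(q+\sqrt{q^2-4})/2$ parallels the step from Landau's inequality $M^2\leqslant\|f\|_2^2$ to the inequality $M^2+M^{-2}\leqslant\|f\|_2^2$ of Gon\c calves \cite{gon}, where $M$ is the Mahler measure of a nonconstant integer polynomial $f$ with $f(0)\neq0$. Our proofs do not depend on these results.

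\section{Main results}

The graph of a Hermitian matrix $K=[k_{ij}]$ of order $m\geqslant1$ joins $i\neq j$ when $k_{ij}\neq0$. We call $K$ \emph{irreducible} if this graph is connected. In that case we always number the indices so that every $v\geqslant2$ has a neighbour $j<v$. Any prescribed index can be placed first. We write $\adj K$ for the adjugate (equal to $1$ if $m=1$) and $\preceq$ for the positive semidefinite order.

The lemmas depend on a real parameter $c\geqslant5/2$. Put
\[
\lambda=\frac{c+\sqrt{c^2-4}}2,\qquad \rho=\frac1\lambda,\qquad t=\lambda-\rho=\sqrt{c^2-4},\qquad\tau=\sqrt{1-\rho^2}.
\]
Then $\rho\leqslant1/2$, $c=\lambda+\rho=t+2\rho$ and $\tau^2=t/\lambda$. For $K$ of order $m$ let
\[
E(K)=\lambda^{m-1}\exp\left(\frac{\tr K-c(m-1)}{t}\right).
\]
A linear combination is called \emph{admissible} if it has a nonzero coefficient and all its nonzero coefficients have modulus at least $1$.

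\begin{lem}\label{lem1}
Let $K$ be an irreducible Hermitian matrix of order $m$ whose nonzero off-diagonal entries have modulus at least $1$. Then
\begin{equation}\label{rec}
x_1=e_1,\qquad z_v=\sum_{j<v}k_{jv}x_j,\qquad x_v=\tau e_v-\rho\frac{z_v}{\|z_v\|}\qquad(2\leqslant v\leqslant m)
\end{equation}
defines unit vectors $x_1,\dots,x_m$. Every admissible combination $z$ of them has $\|z\|\geqslant1$, and $\|z\|^2\geqslant2-2\rho$ if at least two coefficients are nonzero. The matrix $P=[x_1,\dots,x_m]$ satisfies
\[
\det P=\tau^{m-1},\qquad\tr(PKP^H)=\tr K-2\rho\sum_{v=2}^m\|z_v\|.
\]
\end{lem}

\begin{proof}
Suppose that $x_1,\dots,x_{v-1}$ are unit vectors in the span of $e_1,\dots,e_{v-1}$ and have the stated property. Since $z_v$ is admissible, $\|z_v\|\geqslant1$. So $x_v$ is defined, and $\|x_v\|^2=\tau^2+\rho^2=1$.

Consider an admissible combination $z=\xi x_v+y$, where $|\xi|\geqslant1$ and $y$ involves only earlier vectors. If all coefficients of $y$ vanish, then $\|z\|\geqslant1$. Otherwise $\|y\|\geqslant1$ and $|x_v^Hy|\leqslant\rho\|y\|$, so
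\[
\|z\|^2\geqslant|\xi|^2+\|y\|^2-2\rho|\xi|\,\|y\|\geqslant(1-\rho)\left(|\xi|^2+\|y\|^2\right)\geqslant2-2\rho\geqslant1.
\]
This completes the induction. The matrix $P$ is upper triangular with diagonal $1,\tau,\dots,\tau$. Finally $x_v^Hz_v=-\rho\|z_v\|$, and
\[
\tr(PKP^H)=\sum_{j,v}k_{jv}\,x_v^Hx_j=\tr K+2\,\mathrm{Re}\sum_{v=2}^mx_v^Hz_v.\qedhere
\]
\end{proof}

\begin{lem}\label{lem2}
Suppose in addition that $K$ is positive semidefinite of rank at least $m-1$. Let $\mu_1\geqslant\cdots\geqslant\mu_m$ be the eigenvalues of $Y=PKP^H$, let $\psi(x)=x-t-t\log(x/t)$, and put
\begin{equation}\label{Delta}
\Delta=2\rho\sum_{v=2}^m(\|z_v\|-1)+\sum_{i=1}^{m-1}\psi(\mu_i).
\end{equation}
Then every term in (\ref{Delta}) is nonnegative, and
\[
\adj K\preceq E(K)\,e^{-\Delta/t}\,P^HP.
\]
In particular, every diagonal entry of $\adj K$ is at most $E(K)$.
\end{lem}

\begin{proof}
We have $\|z_v\|\geqslant1$, and $\psi$ is strictly convex on $(0,\infty)$ with minimum $\psi(t)=0$. The largest eigenvalue of $\adj Y$ is $\mu_1\cdots\mu_{m-1}$. Hence
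\[
\adj K=(\det P)^{-2}P^H(\adj Y)P\preceq\lambda^{m-1}\Big(\prod_{i<m}\frac{\mu_i}t\Big)P^HP.
\]
By Lemma \ref{lem1} and $c=t+2\rho$,
\[
\begin{aligned}
t\sum_{i<m}\log\frac{\mu_i}t&=\sum_{i<m}\big(\mu_i-t-\psi(\mu_i)\big)\\
&\leqslant\tr Y-(m-1)t-\sum_{i<m}\psi(\mu_i)=\tr K-c(m-1)-\Delta.
\end{aligned}
\]
This proves the matrix inequality. The diagonal entries of $P^HP$ equal $1$.
\end{proof}

\begin{thm}\label{thm1}
Let $A$ be a nonsingular complex matrix of order $n\geqslant2$ with $A^HA$ irreducible, and let $q=\|A\|_F^2/(n-1)$. Let $0<\delta\leqslant2q/5$ be a lower bound for the moduli of the nonzero off-diagonal entries of $A^HA$. Then
\[
\sigma_n\geqslant\frac{|\det A|}{\sqrt n}\left(\frac{2}{q+\sqrt{q^2-4\delta^2}}\right)^{(n-1)/2}.
\]
\end{thm}

\begin{proof}
Dividing $A$ by $\sqrt\delta$, we may assume $\delta=1$. Take $c=q$ and $K=A^HA$. Then $E(K)=\lambda^{n-1}$, and Lemma \ref{lem2} gives
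\[
|\det A|^2\sigma_n^{-2}=\|\adj K\|\leqslant\tr\adj K\leqslant n\lambda^{n-1}.\qedhere
\]
\end{proof}

Example \ref{ex3} shows that this bound is best possible up to a factor depending only on $q/\delta$. We turn to integer matrices. The range $q<3$ requires a rescaling at the small diagonal entries.

\begin{lem}\label{lem3}
Let $G=[g_{ij}]$ be an irreducible positive semidefinite integer matrix of order $m$ and rank at least $m-1$. Put $\alpha_v=7/6$ if $v\geqslant2$ and $g_{vv}\leqslant2$, and $\alpha_v=1$ otherwise. Let $D=\diag(\alpha_v)$, and form $P$ and $\Delta$ for $K=DGD$ with $c=3$. Then
\[
\adj G\preceq\varphi^{\,\tr G-m+1}\,e^{-\Delta/(10t)}\,DP^TPD.
\]
In particular, every diagonal entry of $\adj G$ is at most $\varphi^{\,\tr G-m+1}$.
\end{lem}

\begin{proof}
Here $\lambda=\varphi^2$ and $t=\sqrt5$. Since $\adj G=(\det D)^{-2}D(\adj K)D$, by Lemma \ref{lem2} it suffices to show that
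\begin{equation}\label{gold}
(\det D)^{-2}E(K)\,e^{-9\Delta/(10t)}\leqslant\varphi^{\,\tr G-m+1}.
\end{equation}
The combination $z_v/\alpha_v$ is admissible, so $\|z_v\|\geqslant\alpha_v$ and $\Delta\geqslant2\rho\sum_v(\alpha_v-1)$. Thus the logarithm of the left side of (\ref{gold}) is at most $g_{11}/\sqrt5+\sum_{v\geqslant2}\gamma_v$, where
\[
\gamma_v=2\log\frac{\varphi}{\alpha_v}+\frac{\alpha_v^2g_{vv}-3-\frac95\rho(\alpha_v-1)}{\sqrt5}.
\]
Note that $1/\sqrt5<\log\varphi=0.4812\ldots$, and that $g_{vv}\geqslant1$ for $v\geqslant2$ because row $v$ of $G$ is nonzero. We have
\[
\gamma_v=
\begin{cases}
-0.1300\ldots,&g_{vv}=1,\\
0.4786\ldots,&g_{vv}=2,\\
2\log\varphi+(g_{vv}-3)/\sqrt5,&g_{vv}\geqslant3.
\end{cases}
\]
In all cases $\gamma_v\leqslant(g_{vv}-1)\log\varphi$. Together with $g_{11}/\sqrt5\leqslant g_{11}\log\varphi$, this proves (\ref{gold}). The $(1,1)$ entry of $DP^TPD$ is $1$ and any index can be placed first, which gives the last assertion.
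\end{proof}

\begin{lem}\label{lem4}
Let $G$ be as in Lemma \ref{lem3}. Let $j\geqslant0$ be an integer with $N=m-1+j\geqslant1$, and suppose $\tr G+j\leqslant qN$ with $q\geqslant1$. For each $c\geqslant3$ there is $\theta>0$, depending only on $c$, such that
\begin{equation}\label{pad}
E(G)\leqslant\lambda^N\exp\left(\frac{(q-c)N}{t}-\theta j\right).
\end{equation}
Moreover, every diagonal entry of $\adj G$ is at most $\beta(q)^N$.
\end{lem}

\begin{proof}
Substituting $m-1=N-j$ and $\tr G\leqslant qN-j$ gives (\ref{pad}) with $\theta=\log\lambda-(c-1)/t$. At $c=3$ we have $\theta=2\log\varphi-2/\sqrt5>0$, and $d\theta/dc=c(c-1)/t^3>0$.

If $q\geqslant3$, take $c=q$ and use Lemma \ref{lem2}. If $q\leqslant3$, use Lemma \ref{lem3} and $\tr G-m+1\leqslant(q-1)N$.
\end{proof}

\begin{thm}\label{thm2}
Let $A$ be a nonsingular integer matrix of order $n\geqslant2$, and let $q=\|A\|_F^2/(n-1)$. Then
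\[
\sigma_n\geqslant\frac1{\sqrt n}\,\beta(q)^{-(n-1)/2}.
\]
If $A^TA$ is irreducible, the right side may be multiplied by $|\det A|$.
\end{thm}

\begin{proof}
Up to a permutation, $A^TA$ is a direct sum of irreducible positive definite integer matrices. Let $G$ be one of them, of order $m$. All diagonal entries of $A^TA$ are at least $1$, so
\begin{equation}\label{block}
\tr G+(n-m)\leqslant\|A\|_F^2.
\end{equation}
By Lemma \ref{lem4} with $N=n-1$, the diagonal entries of $G^{-1}$ are at most $\beta(q)^{n-1}/\det G$. Here $\det G\geqslant1$, and $\det G=(\det A)^2$ in the irreducible case. Now use $\sigma_n^{-2}\leqslant\tr(A^TA)^{-1}$.
\end{proof}

To remove the factor $\sqrt n$, and to decide when $\beta(q)$ is attained, we study matrices with small $\Delta$. Let $K$ be real and as in Lemma \ref{lem2}. Call an index $v\geqslant2$ \emph{regular} if there is exactly one $j<v$ with $k_{jv}\neq0$, and this entry is $\pm1$. We then write $j=p(v)$ and call $v$ a \emph{child} of $j$. All other indices, including $1$, are \emph{irregular}. Let $d_v$ be the number of children of $v$. Call $v$ \emph{bad} if
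\[
v\text{ is regular},\qquad d_v\leqslant2,\qquad k_{vv}\neq\lambda+\rho d_v.
\]
Let $r$ be the number of irregular indices and $r'$ the number of bad ones.

\begin{lem}\label{lem5}
Let $c\geqslant3$ and $K=DGD$, where $G$ is an irreducible positive definite integer matrix and $D$ is diagonal with diagonal entries in $\{1,7/6\}$. There is a constant $C$, depending only on $c$, such that
\[
r+r'\leqslant C(1+\Delta).
\]
If $c$ is an integer, then also $\|P\|\leqslant4C(1+\Delta)$.
\end{lem}

\begin{proof}
Let $v\geqslant2$ be irregular. Either $z_v$ has a single nonzero coefficient, of modulus at least $7/6$, or $\|z_v\|^2\geqslant2-2\varphi^{-2}>1.21$ by Lemma \ref{lem1}. In both cases $\|z_v\|\geqslant1.1$, so
\begin{equation}\label{irr}
\Delta\geqslant\rho(r-1)/5.
\end{equation}

Let $\Pi$ be the strictly upper triangular matrix whose $v$th column is $k_{p(v)v}e_{p(v)}$ for regular $v$ and zero otherwise. Let $u$ be a real vector supported on the bad indices, and put $y=(I+\rho\Pi^T)u$. The map $u\mapsto y$ is injective. Since $\|\Pi^Tu\|^2=\sum_v d_vu_v^2\leqslant2\|u\|^2$, we have $\|y\|\leqslant2\|u\|$. Impose the $r-1$ linear conditions
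\begin{equation}\label{cond}
z_v^Ty=0\quad\text{for all irregular }v\geqslant2.
\end{equation}
We claim that $x_v^Ty=\tau u_v$ for all $v$. For irregular $v$ we have $y_v=u_v=0$, and the claim follows from (\ref{rec}) and (\ref{cond}). For regular $v$ with $j=p(v)$ we have $x_v=\tau e_v-\rho k_{jv}x_j$, so by induction
\[
x_v^Ty=\tau(u_v+\rho k_{jv}u_j)-\rho k_{jv}\tau u_j=\tau u_v.
\]
Thus $P^Ty=\tau u$. Since $u$ vanishes at the irregular indices,
\[
u^TKu=\sum_vk_{vv}u_v^2+2u^T\Pi u,\qquad
\|y\|^2=\sum_v(1+\rho^2d_v)u_v^2+2\rho\,u^T\Pi u.
\]
Using $t=\tau^2\lambda$ and $\lambda\rho=1$, we obtain
\begin{equation}\label{form}
y^T(Y-tI)y=\tau^2\sum_v(k_{vv}-\lambda-\rho d_v)u_v^2.
\end{equation}

If $v$ is regular, then $k_{p(v)v}=\pm1$ forces the $v$th diagonal entry of $D$ to be $1$, so $k_{vv}$ is an integer. Hence $|k_{vv}-\lambda-\rho d_v|\geqslant\eta$ for bad $v$, where $\eta$ is the least nonzero value of $|k-\lambda-\rho d|$ with $k\in\mathbb Z$ and $d\in\{0,1,2\}$.

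Write $r'=r_++r_-$ according to the sign of $k_{vv}-\lambda-\rho d_v$. Apply (\ref{form}) to vectors $u$ supported on the bad indices of one sign. By the Courant--Fischer theorem, $Y$ has at least $r_+-r$ eigenvalues $\geqslant t+\tau^2\eta/4$ and at least $r_--r$ eigenvalues $\leqslant t-\tau^2\eta/4$. At such points $\psi\geqslant\eta'$, where $\eta'>0$ depends only on $c$. Only one eigenvalue is omitted from (\ref{Delta}), so
\[
\Delta\geqslant\eta'(r'-2r-1).
\]
Together with (\ref{irr}), this proves the first assertion.

Now let $c$ be an integer. Then $\lambda=c-\rho$ is not an integer, so an index without children is irregular or bad. Hence the number $L$ of such indices satisfies $1\leqslant L\leqslant r+r'$. The rows of $\Pi^i$ have disjoint supports, and row $v$ has entries $\pm1$ exactly at the descendants of $v$ in generation $i$. The subtrees rooted at these descendants are disjoint, and each contains an index without children. Therefore $\|\Pi^i\|\leqslant\sqrt L$ for all $i\geqslant0$, and
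\[
\|(I+\rho\Pi)^{-1}\|\leqslant\frac{\sqrt L}{1-\rho}\leqslant2\sqrt L.
\]
The $v$th column of $P(I+\rho\Pi)$ is $\tau e_v$ for regular $v$ and the unit vector $x_v$ otherwise. So this matrix has norm at most $1+\sqrt r\leqslant2\sqrt r$. It follows that $\|P\|\leqslant4\sqrt{rL}\leqslant4(r+r')$.
\end{proof}

The next lemma provides the extremal matrices.

\begin{lem}\label{lem6}
For all integers $c\geqslant3$ and $n\geqslant1$ there is an integer matrix $A_{c,n}$ of order $n$ and determinant $1$ such that $\|A_{c,n}\|_F^2\leqslant cn-1$ and some entry of $A_{c,n}^{-1}$ is at least $\beta(c)^{(n-15)/2}$.
\end{lem}

\begin{proof}
For $n<12$ take the identity. Otherwise let $k\geqslant3$ be the largest odd integer with $4k\leqslant n$, so that $4k\geqslant n-7$. By Lagrange's theorem, $c-2$ is a sum of four squares. Multiplication by the corresponding quaternion is given by a $4\times4$ integer matrix $W$ with $W^TW=(c-2)I$. Put $W_j=W$ for odd $j$ and $W_j=W^T$ for even $j$. Let $J$ be the $4\times4$ matrix with ones on the superdiagonal and zeros elsewhere.

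Let $A'$ be the matrix of order $4k$ that sends $(y_1,\dots,y_k)$, $y_j\in\mathbb R^4$, to the vector with blocks
\[
y_1-Jy_k,\qquad y_2-W_1y_1,\qquad y_{j+1}-W_jy_j-y_{j-1}\quad(2\leqslant j\leqslant k-1).
\]
Then $\|A'\|_F^2=7+4(c-1)+4c(k-2)\leqslant4ck-1$.

Put $\omega=\sqrt{c-2}$, $f_0=0$, $f_1=1$ and $f_{j+1}=\omega f_j+f_{j-1}$. By induction, the last $k-1$ blocks vanish if and only if
\[
y_j=f_jy_1\quad(j\text{ odd}),\qquad y_j=f_j\omega^{-1}Wy_1\quad(j\text{ even}).
\]
The first block is then $(I-f_kJ)y_1$. The trailing principal submatrix of $A'$ of order $4k-4$ is unit lower triangular, and we have just shown that its Schur complement is $I-f_kJ$. Hence $\det A'=1$.

The choice $y_1=(f_k^3,f_k^2,f_k,1)^T$ gives $(I-f_kJ)y_1=e_4$ and $y_k=f_ky_1$. So $f_k^4$ is an entry of the fourth column of $A'^{-1}$. The number $\nu=\beta(c)^{1/2}\geqslant\varphi$ satisfies $\nu-\nu^{-1}=\omega$. As $k$ is odd,
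\[
f_k=\frac{\nu^k+\nu^{-k}}{\nu+\nu^{-1}}\geqslant\nu^{k-2}.
\]
Thus $f_k^4\geqslant\nu^{n-15}$, and we take $A_{c,n}=A'\oplus I_{n-4k}$.
\end{proof}

\begin{thm}\label{thm3}
Let $q\geqslant1$.
\begin{enumerate}
\item[(i)] If $q\leqslant3$ or $q$ is an integer, there is a constant $C$ such that
\[
C^{-1}\beta(q)^{-n/2}\leqslant s_n(q)\leqslant C\,\beta(q)^{-n/2}\qquad(n\geqslant2).
\]
The constant depends only on $q$, and is absolute for $q\leqslant3$.
\item[(ii)] If $q>3$ is not an integer, there is $\varepsilon=\varepsilon(q)>0$ such that for all sufficiently large $n$
\[
(1+\varepsilon)^n\beta(q)^{-n/2}\leqslant s_n(q)\leqslant1.02^n\,\beta(q)^{-n/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bounds.} Let $A$ be a nonsingular integer matrix with $\|A\|_F^2\leqslant qn$. Let $G$ be an irreducible block of $A^TA$ that has the eigenvalue $\sigma_n^2$, and let $m$ be its order. Then $\sigma_n^{-2}=\|\adj G\|/\det G$, and (\ref{block}) holds.

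Suppose $q\leqslant3$. Then $\tr G-m\leqslant(q-1)n$, and Lemma \ref{lem3} gives
\[
\sigma_n^{-2}\leqslant(7/6)^2\,\varphi^{(q-1)n+1}\,\|P\|^2e^{-\Delta/(10\sqrt5)}.
\]
By Lemma \ref{lem5} with $c=3$, the product $\|P\|^2e^{-\Delta/(10\sqrt5)}$ is bounded by an absolute constant.

Suppose $q>3$. Take $c=q$ and $K=G$, so that $\lambda=\beta(q)$. Apply Lemma \ref{lem2}, and then (\ref{pad}) with $N=n-1$ and with $qn/(n-1)$ in place of $q$. This gives
\begin{equation}\label{main}
\sigma_n^{-2}\leqslant e^{c/t}\lambda^{n-1}\|P\|^2\exp\left(-\frac\Delta t-\log\det G-\theta(n-m)\right).
\end{equation}
If $q$ is an integer, $\|P\|^2e^{-\Delta/t}$ is bounded by Lemma \ref{lem5}. This completes the lower bound in (i).

If $q$ is not an integer, we claim that
\begin{equation}\label{count}
m\leqslant6(r+r')+3\log\det G.
\end{equation}
Note that $\sum_vd_v\leqslant m$. Assume first that $\lambda$ is not an integer. Neither is $\lambda+\rho=q$, so every index with $d_v\leqslant1$ is irregular or bad. There are at least $m/2$ such indices, and (\ref{count}) follows.

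Assume next that $\lambda$ is an integer. Then $\lambda\geqslant3$, so $\lambda+\rho$ and $\lambda+2\rho$ are not integers. At least $2m/3$ indices have $d_v\leqslant2$. Hence the set $Z$ of regular indices with $d_v=0$ and $g_{vv}=\lambda$ satisfies
\[
|Z|\geqslant2m/3-r-r'.
\]
No two indices in $Z$ are adjacent, since the later one would be a child of the earlier one. So the principal submatrix of $G$ on $Z$ is $\lambda I$. Each term in the Leibniz expansion of $\det G$ has at least $2|Z|-m$ factors from this submatrix, all divisible by $\lambda$. Therefore $\det G\geqslant\lambda^{\max(0,\,2|Z|-m)}$, and
\[
\log\det G\geqslant2|Z|-m\geqslant m/3-2(r+r').
\]
This proves (\ref{count}).

By (\ref{count}) and Lemma \ref{lem5}, there is $\varepsilon'>0$, depending only on $q$, with
\[
1+\Delta/t+\log\det G+\theta(n-m)\geqslant\varepsilon'n.
\]
Since $\|P\|^2\leqslant n$, inequality (\ref{main}) gives the lower bound in (ii).

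\emph{Upper bounds.} The number $\sigma_n^{-1}$ is at least the modulus of every entry of the inverse. For an integer $q\geqslant3$, use $A_{q,n}$. For $q\leqslant3$, put $m=\lfloor(q-1)n/2\rfloor$ and use $A_{3,m}\oplus I_{n-m}$, or $I_n$ if $m=0$. Its squared Frobenius norm is at most $n+2m\leqslant qn$, and its smallest singular value is at most $\varphi^{15-m}\leqslant\varphi^{16}\beta(q)^{-n/2}$.

Finally let $q=c+\xi$ with an integer $c\geqslant3$ and $0<\xi<1$. For large $n$ put $m=\lfloor\xi n\rfloor$, $A_1=A_{c,n-m}$ and $A_2=A_{c+1,m}$. Suppose the entries given by Lemma \ref{lem6} lie in column $j$ of $A_1^{-1}$ and in row $k$ of $A_2^{-1}$. The matrix
\[
\begin{bmatrix}A_1&-e_je_k^T\\0&A_2\end{bmatrix}
\]
has squared Frobenius norm at most $qn$. Its inverse has the block $A_1^{-1}e_je_k^TA_2^{-1}$, which contains the product of those two entries. Hence
\[
s_n(q)\leqslant C\left(\beta(c)^{1-\xi}\beta(c+1)^{\xi}\right)^{-n/2}
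\]
with $C$ depending only on $q$. For $x>3$ we have $|(\log\beta)''(x)|=x(x^2-4)^{-3/2}<0.27$. So linear interpolation of $\log\beta$ on $[c,c+1]$ has error less than $0.27/8$. Since $e^{0.27/16}<1.02$, the upper bound in (ii) follows.
\end{proof}

The lower bounds used only that $A^TA$ is a positive definite integer matrix. So for $q$ as in (i), the least eigenvalue that occurs among positive definite integer matrices of order $n$ and trace at most $qn$ has exact order $\beta(q)^{-n}$.

We close this section with an application to Siegel's lemma. Consider $N$ independent homogeneous equations in $N+1$ unknowns, with integer coefficient matrix $B$ and $\|B\|_F^2\leqslant qN$. Cramer's rule, or the theorem of Bombieri and Vaaler \cite{bv}, combined with Hadamard's inequality gives a nonzero integer solution with entries of modulus at most $q^{N/2}$.

\begin{thm}\label{thm4}
Let $B$ be an integer matrix of rank $N\geqslant1$ with more than $N$ columns, and let $\|B\|_F^2\leqslant qN$. Then $Bx=0$ has a nonzero integer solution with
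\[
\max_i|x_i|\leqslant\beta(q)^{N/2}.
\]
For all integers $q\geqslant3$ and $N\geqslant1$ there is such a matrix, of size $N\times(N+1)$, for which every nonzero integer solution has $\max_i|x_i|\geqslant\beta(q)^{(N-15)/2}$.
\end{thm}

\begin{proof}
Choose a nonzero integer solution $x$ with minimal support and with entries of greatest common divisor $1$. Let $B'$ consist of the $m$ columns in its support, and delete the zero entries of $x$. By minimality, $G=B'^TB'$ has rank $m-1$. It is irreducible, because the restriction of $x$ to a proper diagonal block would be a solution with smaller support.

Since $B$ has rank $N$, it has at least $N-m+1$ further nonzero columns. Thus $\tr G+(N-m+1)\leqslant qN$, and also $q\geqslant1$. We have $\adj G=\kappa xx^T$ with $\kappa>0$. The products $x_ix_j$ have greatest common divisor $1$, so $\kappa$ is an integer. By Lemma \ref{lem4},
\[
x_i^2\leqslant(\adj G)_{ii}\leqslant\beta(q)^N.
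\]

For the second assertion take $B=[A_{q,N},\,-e_j]$, where column $j$ of $A_{q,N}^{-1}$ contains the entry given by Lemma \ref{lem6}. The integer solutions are the integer multiples of $(A_{q,N}^{-1}e_j,\,1)$.
\end{proof}

\section{Numerical examples}

Example \ref{ex1} compares Theorem \ref{thm2} with the bounds $l,l_0,a,l_1,b$.

\begin{ex}\label{ex1}
Let
\[
A=\begin{bmatrix}
1&&&&\\
-1&1&&&\\
-1&-1&1&&\\
&\ddots&\ddots&\ddots&\\
&&-1&-1&1
\end{bmatrix}.
\]
Then $\det A=1$ and $\|A\|_F^2=3(n-1)$. The nonzero entries of $A^{-1}$ are Fibonacci numbers, and $A^{-1}$ differs from the rank one matrix $[\varphi^{i-j+1}/\sqrt5]$ by a matrix of bounded norm. Hence $\sigma_n^{-1}=\varphi^{n+1}/\sqrt5+O(1)$. As $n\to\infty$,
\[
l=3^{-(n-1)/2},\qquad l_0\sim a\sim l,\qquad l_1\sim b\sim\sqrt2\,l,
\]
while Theorem \ref{thm2} gives $\varphi^{-(n-1)}/\sqrt n$. To three digits the values are as follows.
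\[
\begin{array}{l|cc}
&n=101&n=1001\\\hline
l,\ l_0,\ a&1.39\times10^{-24}&2.75\times10^{-239}\\
l_1,\ b&1.97\times10^{-24}&3.89\times10^{-239}\\
\text{Theorem \ref{thm2}}&1.26\times10^{-22}&3.25\times10^{-211}\\
\sigma_n&1.08\times10^{-21}&8.79\times10^{-210}
\end{array}
\]
For small $n$ the earlier bounds can be better, because of the factor $1/\sqrt n$.
\end{ex}

\begin{ex}\label{ex2}
The table compares the upper bound $\sqrt q$ for $\lim_{n\to\infty}s_n(q)^{-1/n}$, which follows from (\ref{yg}), with the exact value given by Theorem \ref{thm3}.
\[
\begin{array}{c|cccc}
q&2&3&4&5\\\hline
\sqrt q&1.414&1.732&2.000&2.236\\
\sqrt{\beta(q)}&1.272&1.618&1.932&2.189
\end{array}
\]
For $q=5$, the bidiagonal matrix with $1$ on the diagonal and $2$ above it has $\sigma_n\asymp2^{-n}$. So this familiar ill-conditioned matrix is exponentially far from extremal.
\end{ex}

The last example concerns the sharpness of Theorem \ref{thm1} and its hypothesis.

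\begin{ex}\label{ex3}
Let $c\geqslant5/2$ and $\varepsilon>0$, let $e\in\mathbb R^{n-1}$ be the vector of ones, and let $A$ be the positive definite square root of
\[
\begin{bmatrix}(n-1)\rho+\varepsilon&e^T\\e&\lambda I_{n-1}\end{bmatrix}.
\]
Theorem \ref{thm1} applies with $\delta=1$. As $\varepsilon\to0$ we have $q\to c$ and
\[
|\det A|^2\sigma_n^{-2}\longrightarrow\lambda^{n-2}\big(\lambda+(n-1)\rho\big)\geqslant n\lambda^{n-3}.
\]
So for every $n$ the limiting ratio of $\sigma_n$ to the bound is at most $\lambda$. In particular, the factor $1/\sqrt n$ cannot be replaced by a constant in Theorem \ref{thm1}. Irreducibility cannot be dropped either: for $A=2I_n$ and $\delta=1$, the right side in Theorem \ref{thm1} tends to infinity with $n$.
\end{ex}

\end{document}
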